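\documentclass[11pt]{article}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bfseries Stability and Duality for Contingent Claims\\ through a Single Scaling Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bfseries Abstract.}
Breytmann, Deride and Hern\'andez attach four Rockafellians to a contingent-claim problem on a finite scenario tree. They show that, as the probabilities and the regularization parameter converge, the Rockafellians epi-converge and their dual functions hypo-converge. They also identify the duality gap as zero or as at most the value of perfect information. We give a short, self-contained proof that treats the four Rockafellians together. Its main step is a term-by-term comparison of the approximating Rockafellian with a rescaled copy of the limit. This comparison replaces the case-by-case computation of dual functions, the tightness lemmas, the construction of an interior dual direction, and the appeal to general convergence and sensitivity theorems. We also correct a supplementary assertion about convergence along arbitrary sequences of multipliers.

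\section{Introduction}

On a finite scenario tree, investing so as to meet the payments of a contingent claim is a linear program whose multipliers are state prices \cite{King}. A ban on short sales turns the martingale conditions of the dual into supermartingale conditions; see, for example, \cite{Dahl}. Since scenario probabilities are estimates, one wants these prices to be stable when the estimates change. For linear programs this question is classical \cite{Wets}. Rockafellian relaxation \cite{RCE,DR} goes further by optimizing also over a correction to the probabilities, which leads to nonconvex problems on possibly unbounded domains.

Breytmann, Deride and Hern\'andez \cite{BDH} apply this approach to contingent claims, perturbing the probabilities, the claim, or both. Their main result, on stability and duality, is stated in pieces according to the perturbation. The table locates the pieces and their proofs below.

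\begin{center}
\begin{tabular}{lll}
\toprule
Assertion & In \cite{BDH} & Here\\
\midrule
Epi-convergence of Rockafellians & Propositions 3.3, 3.5, 3.6 & Proposition \ref{prop:epi}\\
Hypo-convergence of dual functions & Theorems 4.5, 4.13, 4.20 & Theorem \ref{thm:hypo}\\
Strong duality and the duality gap & Theorems 4.6, 4.14, 4.21, Lemma 4.8 & Theorem \ref{thm:SD}\\
Stability of dual values and solutions & Propositions 4.15, 4.22 & Proposition \ref{prop:prices}\\
\bottomrule
\end{tabular}
\end{center}

Most of the work in \cite{BDH}, the only earlier proof we know, concerns dual stability. The Lagrangians or dual functions are computed in seven cases. Three lemmas give tightness of the tilted Rockafellians, and a fourth builds an interior dual direction by backward induction. Hypo-convergence is then deduced from \cite[Theorem 5.1]{DR}, and convergence of the dual values uses the Lipschitz theorem of Mangasarian and Shiau \cite{MS}.

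Our contribution is to replace these steps by one inequality between the dual function $\psi$ and its approximation $\psi^\nu$:
\[
\psi^\nu(y,r_\nu z)\ \ge\ r_\nu\,\psi(y,z)-\|y\|\,\|p^\nu-p\|,\qquad r_\nu\to1 .
\]
It holds for all four Rockafellians, all multipliers, and zero as well as positive regularization. Its proof compares three pairs of terms and needs neither compactness nor a formula for $\psi$.

The other ingredients are known. Our proof of epi-convergence merges the direct verifications in \cite{BDH}, where a similar truncation is used. The upper half of hypo-convergence is the standard consequence of having recovery sequences \cite[Chapter 7]{RW}. Multipliers are obtained by the textbook projection proof of Farkas' lemma, which we include, and the wait-and-see bound goes back to Madansky \cite{Madansky}. Rescaling a multiplier to restore feasibility is familiar from dual fitting \cite{Vazirani}, and the rescaling $rf(\cdot/r)$ is the epi-multiplication of \cite{RW}.

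Theorem 4.20 of \cite{BDH} ends with a supplementary assertion that is false as stated; Section~\ref{sec:sequences} gives a counterexample and the exact condition under which it holds. For completeness, Section~\ref{sec:super} derives the one remaining theorem of \cite{BDH}, on supermartingale measures. We do not revisit the examples of instability in that paper.

\subsection{Preliminaries}

Norms are Euclidean, and inequalities and maxima of vectors are componentwise. The indicator $\iota_D$ is $0$ on $D$ and $+\infty$ elsewhere. Extended real-valued functions $h^\nu$ \emph{epi-converge} to $h$ if, at each point $x$,
\[
\liminf h^\nu(x^\nu)\ge h(x)\ \text{ for all } x^\nu\to x,
\qquad
\limsup h^\nu(x^\nu)\le h(x)\ \text{ for some } x^\nu\to x .
\]
They \emph{hypo-converge} to $h$ if $-h^\nu$ epi-converges to $-h$. The sequence $\{h^\nu\}$ is \emph{tight} if for each $\varepsilon>0$ there is a compact set $B$ with $\inf_Bh^\nu\le\inf h^\nu+\varepsilon$ for all large $\nu$.

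\section{Market model and hedging problem}

We use the model of \cite{BDH} in node notation. A finite tree has $N$ decision nodes, at times $0,\dots,T$, and leaves $j=1,\dots,m$, at time $T+1$. Node $i$ has parent $i^-$, set of children $i^+$, and a vector $S(i)\in(0,\infty)^{k+1}$ of asset prices. The leaves carry a probability vector $p$, which defines the measure $\PP$. The decision nodes are the histories in the support of $\PP$, so each has positive probability. Leaves may have probability zero, as the critical scenarios of \cite{BDH} do.

A strategy $X\in\R^n$, $n=(k+1)N$, selects a portfolio $X(i)$ at each decision node. Let $b_i$ be the cash flow $G_t$ of the claim at node $i$, and put
\[
(AX)_i:=\ip{S(i)}{X(i)-X(i^-)},\qquad g_j(X):=-\ip{S(j)}{X(j^-)},
\]
where $X(i^-):=0$ at the root. For $v\in\R^N$, let $\X(v):=\{X\ge0: AX\le b+v\}$ and $\X:=\X(0)$. Maximizing expected terminal wealth is the problem
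\begin{equation}\tag{P}\label{P}
V:=\min_{X\in\X}\ip{p}{g(X)} .
\end{equation}
As in \cite{BDH}, \eqref{P} is assumed feasible. Since prices are positive, the constraint at $i$ bounds $X(i)$ in terms of $X(i^-)$. Thus $\X$ is compact, and we fix a minimizer $X^*$.

The convergence proofs rest on two sign properties. First, $g(X)\le0$ whenever $X\ge0$. Second, with $i$ ranging over the nodes at time $T$,
\begin{equation}\label{eq:a}
\ip{p}{g(X)}=-\sum_i\ip{a(i)}{X(i)},\qquad a(i):=\sum_{j\in i^+}p_jS(j)\in(0,\infty)^{k+1}.
\end{equation}

\section{Rockafellians and primal stability}

Let $\theta\ge0$. The four Rockafellians of \cite{BDH} all have the form
\begin{align*}
f(u,v,X)&:=\ip{p+u}{g(X)}+\tfrac{\theta}{2}\|u\|^2+\iota_D(u,v,X),\\
D&:=\{(u,v,X): u\in U,\ u\ge-p,\ v\in C,\ X\in\X(v)\},
\end{align*}
with the following choices of $U$ and $C$.
\begin{center}
\begin{tabular}{ccccc}
\toprule
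 & $f_1$ (probability) & $\tilde f_1$ (probability, $u\le0$) & $f_2$ (claim) & $f_3$ (joint)\\
\midrule
$U$ & $\R^m$ & $(-\infty,0]^m$ & $\{0\}$ & $(-\infty,0]^m$\\
$C$ & $\{0\}$ & $\{0\}$ & $\R^N$ & $\R^N$\\
\bottomrule
\end{tabular}
\end{center}
The dual function of $f$ is
\[
\psi(y,z):=\inf_{(u,v,X)\in D}\bigl\{f(u,v,X)-\ip yu-\ip zv\bigr\}.
\]
A perturbation variable that is fixed at $0$ is omitted in \cite{BDH}. Since $\psi$ does not depend on its multiplier, keeping it affects none of the statements below.

Throughout, $p^\nu\to p$ are probability vectors and $\theta^\nu\to\theta$ are nonnegative numbers. We write $f^\nu,D^\nu,\psi^\nu,a^\nu$ for the objects defined by $(p^\nu,\theta^\nu)$. In all four cases $U$ is a cone, and $u\in U$ implies $\max\{u,-q\}\in U$ for every $q\ge0$.

\begin{proposition}[Epi-convergence]\label{prop:epi}
For each of the four Rockafellians, $f^\nu$ epi-converges to $f$.
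\end{proposition}

\begin{proof}
Apart from the indicator, $f$ is a polynomial in $(p,\theta,u,X)$. If a convergent sequence has its $\nu$-th term in $D^\nu$ infinitely often, then its limit lies in $D$. This gives the liminf condition. The limsup condition is trivial outside $D$. For $(u,v,X)\in D$, put $u^\nu:=\max\{u,-p^\nu\}$. Then $(u^\nu,v,X)\in D^\nu$, and
\begin{equation}\label{eq:recovery}
u^\nu\to u,\qquad f^\nu(u^\nu,v,X)\to f(u,v,X),
\end{equation}
as required.
\end{proof}

\section{Dual stability and duality gaps}

\subsection{Hypo-convergence of dual functions}

\begin{lemma}[Scaling inequality]\label{lem:scaling}
There are numbers $r_\nu\to1$ such that, for each of the four Rockafellians and all large $\nu$,
\begin{equation}\label{eq:scaling}
\psi^\nu(y,r_\nu z)\ge r_\nu\,\psi(y,z)-\|y\|\,\|p^\nu-p\|\qquad\text{for all }(y,z).
\end{equation}
\end{lemma}

\begin{proof}
Let $r=r_\nu$ be the largest of $1$, the componentwise ratios $a^\nu(i)/a(i)$, and, if $\theta>0$, the ratio $\theta/\theta^\nu$. This is defined for large $\nu$ and tends to $1$. By \eqref{eq:a},
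\[
\ip{p^\nu}{g(X)}\ge r\ip{p}{g(X)}\ \text{ for all }X\ge0,
\qquad\text{and}\qquad \theta^\nu\ge\theta/r .
\]
Take $(u,v,X)\in D^\nu$ and put $w:=\max\{u,-p\}$. Since $r\ge1$, we have $(w/r,v,X)\in D$. If $w_j\ne u_j$, then $-p^\nu_j\le u_j<w_j=-p_j\le0$. Hence
\[
u\le w,\qquad \|w\|\le\|u\|,\qquad \|w-u\|\le\|p^\nu-p\| .
\]
Using $g(X)\le0$, we compare term by term:
\begin{align*}
f^\nu(u,v,X)&=\ip{p^\nu}{g(X)}+\ip{u}{g(X)}+\tfrac{\theta^\nu}{2}\|u\|^2\\
&\ge r\ip{p}{g(X)}+\ip{w}{g(X)}+\tfrac{\theta}{2r}\|w\|^2
\;=\;r f(w/r,v,X).
\end{align*}
By the definition of $\psi$, the last quantity is at least $r\psi(y,z)+\ip yw+\ip{rz}{v}$. Therefore
\[
f^\nu(u,v,X)-\ip yu-\ip{rz}{v}\ \ge\ r\psi(y,z)+\ip{y}{w-u}\ \ge\ r\psi(y,z)-\|y\|\,\|p^\nu-p\| .
\]
Taking the infimum over $D^\nu$ gives \eqref{eq:scaling}.
\end{proof}

\begin{theorem}[Hypo-convergence]\label{thm:hypo}
For each of the four Rockafellians and every $\theta\ge0$, $\psi^\nu$ hypo-converges to $\psi$.
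\end{theorem}

\begin{proof}
Let $(y^\nu,z^\nu)\to(y,z)$ and $(u,v,X)\in D$. Testing the infimum that defines $\psi^\nu$ at the point $(u^\nu,v,X)$ of \eqref{eq:recovery} gives
\[
\limsup\psi^\nu(y^\nu,z^\nu)\le f(u,v,X)-\ip yu-\ip zv .
\]
Taking the infimum over $D$, we get $\limsup\psi^\nu(y^\nu,z^\nu)\le\psi(y,z)$. On the other hand, $(y,r_\nu z)\to(y,z)$, and \eqref{eq:scaling} gives $\liminf\psi^\nu(y,r_\nu z)\ge\psi(y,z)$.
\end{proof}

\subsection{Strong duality}

Let $\mu_j:=\min_{X\in\X}g_j(X)$. The wait-and-see value is $W:=\ip p\mu$, and $V-W$ is the expected value of perfect information.

\begin{theorem}[Strong duality and the duality gap]\label{thm:SD}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item For $\tilde f_1$, $f_2$ and $f_3$, and every $\theta\ge0$, one has $\max\psi=V$.
\item For $f_1$, one has $W\le\sup\psi\le V$. Moreover, $\max\psi=W$ if $\theta=0$, and $\sup\psi\to V$ as $\theta\to\infty$.
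\item $V=W$ if and only if a single strategy minimizes over $\X$ every $g_j$ with $p_j>0$. In that case $f_1$ has no duality gap for any $\theta\ge0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Testing at $(0,0,X^*)$ gives $\psi\le V$ in all cases.

(i) Write $\ip p{g(X)}=\ip cX$. The normals of the constraints active at $X^*$ generate the cone
\[
K:=\{A^\top\lambda-\sigma:\ \lambda\ge0,\ \sigma\ge0,\ \ip{\lambda}{b-AX^*}=\ip{\sigma}{X^*}=0\}.
\]
It is closed, being by Carath\'eodory's theorem a finite union of cones with linearly independent generators. Let $\kappa$ be the point of $K$ nearest to $-c$, and put $d:=-c-\kappa$. Then $\ip d\kappa=0$ and $\ip d\cdot\le0$ on $K$. The latter shows that $X^*+\varepsilon d\in\X$ for small $\varepsilon>0$, so $0\le\ip cd=-\|d\|^2$. Thus $-c\in K$, say $c=\sigma-A^\top\lambda$. It follows that $V=\ip c{X^*}=-\ip\lambda b$. At any point of $D$ we have $u\le0$ and $g(X)\le0$, so
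\[
f(u,v,X)\ge\ip cX\ge-\ip{\lambda}{AX}\ge V-\ip\lambda v .
\]
Hence $\psi(0,-\lambda)=V$.

(ii) Here $v=0$, and we omit $z$. On $D$,
\[
f(u,0,X)-\ip\mu u=W+\ip{p+u}{g(X)-\mu}+\tfrac\theta2\|u\|^2\ge W,
\]
so $\psi(\mu)\ge W$. If $\theta=0$, test at $u=e_j-p$, where $e_j$ is the $j$-th unit vector, and at a minimizer of $g_j$. This gives $\psi(y)\le\mu_j-y_j+\ip py$ for every $j$. Averaging with weights $p_j$ yields $\psi(y)\le W$. If $\theta>0$, completing the square in $u$ gives $\psi(0)\ge V-\max_{\X}\|g\|^2/(2\theta)$, which proves the limit.

(iii) We have $V-W=\min_{X\in\X}\sum_jp_j\,(g_j(X)-\mu_j)$, and every summand is nonnegative. The last assertion follows from (ii).
\end{proof}

\subsection{Convergence of shadow prices}

\begin{proposition}\label{prop:prices}
For each of the four Rockafellians, every cluster point of a sequence of maximizers of $\psi^\nu$ maximizes $\psi$. For $\tilde f_1$, $f_2$ and $f_3$, moreover, $\sup\psi^\nu\to V$ and $\{-\psi^\nu\}$ is tight.
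\end{proposition}

\begin{proof}
Suppose that maximizers $(y^\nu,z^\nu)$ converge to $(\bar y,\bar z)$ along a subsequence. Along it, Theorem~\ref{thm:hypo} and \eqref{eq:scaling} give, for every $(y,z)$,
\[
\psi(\bar y,\bar z)\ge\limsup\psi^\nu(y^\nu,z^\nu)\ge\liminf\psi^\nu(y,r_\nu z)\ge\psi(y,z).
\]
For the second assertion, take $\lambda$ with $\psi(0,-\lambda)=V$, as in the preceding proof. By \eqref{eq:scaling} and by testing at $(0,0,X^*)$,
\[
r_\nu V\le\psi^\nu(0,-r_\nu\lambda)\le\sup\psi^\nu\le\ip{p^\nu}{g(X^*)} .
\]
Both ends tend to $V$. Since the points $(0,-r_\nu\lambda)$ are bounded, tightness follows as well.
\end{proof}

This completes the proof of the four assertions tabulated in the introduction.

\subsection{Arbitrary sequences of multipliers}\label{sec:sequences}

The last sentence of \cite[Theorem 4.20]{BDH} asserts, for $f_3$, that $\psi^\nu(y^\nu,z^\nu)\to\psi(y,z)$ along every sequence converging to a point where $\psi$ is finite. The exact statement is as follows.

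\begin{proposition}\label{prop:sequences}
For $f_3$, let $(y^\nu,z^\nu)\to(y,z)$ with $\psi(y,z)>-\infty$. Then $\psi^\nu(y^\nu,z^\nu)\to\psi(y,z)$ if and only if $\psi^\nu(y^\nu,z^\nu)>-\infty$ for all large $\nu$.
\end{proposition}

\begin{proof}
Necessity is clear. The set $\{(v,X):X\in\X(v)\}$ is a cone with apex $(-b,0)$. For fixed $u$, the function minimized in the definition of $\psi$ is affine on this cone, so it is either unbounded below or minimal at the apex. Consequently, wherever $\psi$ is finite,
\[
\psi(y,z)=\ip zb+\min_{-p\le u\le0}\bigl\{\tfrac\theta2\|u\|^2-\ip yu\bigr\},
\]
and likewise for $\psi^\nu$. The substitution $u_j=-s_jp_j$ turns this into a minimum over the fixed cube $[0,1]^m$. The right-hand side is therefore continuous in $(p,\theta,y,z)$.
\end{proof}

\begin{remark}[The condition can fail]
Take $T=1$, one scenario, all prices equal to $1$, $b=(2,-1)$, and $(p^\nu,\theta^\nu)=(p,\theta)$. With $x_t$ the total holding at time $t$, the constraints are $x_0\le2+v_0$ and $x_1-x_0\le-1+v_1$. They imply $v_0+v_1\ge x_1-1$, so $\psi(0,(-1,-1))\ge-1$. For $s<1$, the choice $u=0$, $x_0=x_1=\tau$, $v=(\tau-2,1)$ gives
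\[
\psi(0,(-s,-s))\le-\tau+s(\tau-1)\to-\infty\qquad(\tau\to\infty).
\]
Thus convergence fails along $s=1-1/\nu$.
\end{remark}

\section{Supermartingale formulation}\label{sec:super}

Suppose that the market is discounted, so that the risk-free asset has price $S^0\equiv1$, and let $(\F_t)$ be the filtration of the tree. In \cite[Section 5]{BDH}, the dual of the claim perturbation is written as the maximization of $-\sum_{t=0}^T\E[\Lambda_tG_t]$ over adapted processes $\Lambda\ge0$ satisfying
\begin{equation}\label{eq:deflator}
\E[\Lambda_{t+1}S_{t+1}\mid\F_t]\le\Lambda_tS_t\quad(0\le t\le T),\qquad \Lambda_{T+1}:=1 .
\end{equation}
Let $\mathcal M$ consist of the finite measures $Q\sim\PP$ such that $(S_t)_{t\le T}$ is a supermartingale under $Q/Q(\Omega)$ and $\frac{dQ}{d\PP}S_T\ge\E[S_{T+1}\mid\F_T]$. The next statement is \cite[Theorem 5.3]{BDH}, with the optimizer identified.

\begin{theorem}[Supermartingale measures]
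Assume that $X^*$ holds a positive amount of the risk-free asset at every decision node. Then the problem above is equivalent to maximizing $-\sum_{t=0}^T\int G_t\,dQ$ over $\mathcal M$. More precisely, every $Q\in\mathcal M$ yields a feasible $\Lambda$ with the same objective value, and the unique optimal process is $\Lambda\equiv1$, which comes from $Q=\PP\in\mathcal M$.
\end{theorem}

\begin{proof}
Put $\lambda_i:=\PP(i)\Lambda_t(i)$ for each decision node $i$ at time $t$. The objective becomes $-\ip\lambda b$, and \eqref{eq:deflator} becomes $\sigma:=c+A^\top\lambda\ge0$. Explicitly,
\[
\sigma(i)=\lambda_iS(i)-\sum_{j\in i^+}\lambda_jS(j),\qquad\text{with }\lambda_j:=p_j\text{ at the leaves}.
\]
For $Q\in\mathcal M$, integrating its defining inequalities over each node shows that $\lambda_i=Q(i)$ is feasible, with the same objective value.

Every feasible $\lambda$ satisfies $V+\ip\lambda b=\ip\sigma{X^*}+\ip{\lambda}{b-AX^*}\ge0$, and equality holds for the multiplier in the proof of Theorem~\ref{thm:SD}(i). So every optimal $\lambda$ has $\ip\sigma{X^*}=0$. By hypothesis, the risk-free component of each $\sigma(i)$ then vanishes, that is, $\lambda_i=\sum_{j\in i^+}\lambda_j$. Hence $\lambda_i=\PP(i)$ and $\Lambda\equiv1$. For this process, \eqref{eq:deflator} says that $\PP\in\mathcal M$.
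\end{proof}

\section{Conclusions}

Dual stability in this model comes from positivity. Because holdings are nonnegative and the expected prices $a(i)$ are strictly positive, a small change in the probabilities changes expected wealth by a small \emph{relative} amount, however large the portfolio. Multiplying the shadow prices by a factor close to one absorbs this change, and the same factor absorbs a change in the regularization parameter. For this reason, the minimizers of the tilted Rockafellians never have to be located or bounded.

\begin{thebibliography}{10}

\bibitem{BDH}
W.~Breytmann, J.~Deride, and N.~Hern\'andez.
Stability and dual valuation of contingent claims under Rockafellian perturbations.
arXiv:2607.05697, 2026.

\bibitem{Dahl}
K.~R. Dahl.
A convex duality approach for pricing contingent claims under partial information and short selling constraints.
arXiv:1902.10492.

\bibitem{DR}
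J.~Deride and J.~O. Royset.
Approximations of Rockafellians, Lagrangians, and dual functions.
arXiv:2404.18097, 2024.

\bibitem{King}
A.~J. King.
Duality and martingales: a stochastic programming perspective on contingent claims.
\emph{Mathematical Programming}, 91:543--562, 2002.

\bibitem{Madansky}
A.~Madansky.
Inequalities for stochastic linear programming problems.
\emph{Management Science}, 6(2):197--204, 1960.

\bibitem{MS}
O.~L. Mangasarian and T.-H. Shiau.
Lipschitz continuity of solutions of linear inequalities, programs and complementarity problems.
\emph{SIAM Journal on Control and Optimization}, 25(3):583--595, 1987.

\bibitem{RW}
R.~T. Rockafellar and R.~J-B Wets.
\emph{Variational Analysis}.
Springer, 1998.

\bibitem{RCE}
J.~O. Royset, L.~L. Chen, and E.~Eckstrand.
Rockafellian relaxation and stochastic optimization under perturbations.
arXiv:2204.04762, 2022.

\bibitem{Vazirani}
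V.~V. Vazirani.
\emph{Approximation Algorithms}.
Springer, 2001.

\bibitem{Wets}
R.~J-B Wets.
On the continuity of the value of a linear program and of related polyhedral-valued multifunctions.
\emph{Mathematical Programming Study}, 24:14--29, 1985.

\end{thebibliography}

\end{document}
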